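# The Exact Cost of Compression in Network-Wide Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks can be monitored by compressing the traffic on $N$ links into $M$ linear measurements. We determine how much sensitivity this must cost, and which sensing matrices lose the least. For anomalies on at most $s$ links in unit Gaussian noise, the smallest detectable energy, optimized over all sensing matrices and detectors, has order
$$\min\Big\{\frac N{\sqrt M},\ \frac NM\ln(eM)\ln(es)+s\ln\Big(1+\frac N{s\sqrt M}\Big)\Big\}$$
for all $N$, $M$ and $s$. Choosing the measurements adaptively removes exactly the factor $\ln(eM)$. For fixed matrices of polynomial size we also find the leading constant in each of three zones. In the two sparse zones the optimum is attained by hashing and sampling, and the usual matrices of compressed sensing can be worse by a power of $N$. In these zones an unknown incoherent background of rank $K$ costs only $O(K)$ measurements and a training window of $O(K+\ln M)$ snapshots.

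## I. INTRODUCTION

A volume anomaly is an abrupt change of traffic, usually on a small part of a network. The standard detector removes the principal subspace of normal traffic and thresholds the remaining energy, called the $Q$-statistic [2]. To make this scalable, Pham, Saha, Lazarescu and Venkatesh [1] apply it to compressed data $y=\Phi x$. They propose that $M=O(K\log N)$ measurements match the performance of the full data, where $K$ is the dimension of normal traffic. They also propose that $\Phi$ should have low mutual coherence, and that compression permits short training windows.

Three questions lie behind these proposals. How many measurements does detection need? Which sensing matrix is best? How long must the window be?

We answer the first two for all linear measurement schemes, including adaptive ones. The number of measurements is governed by the number $s$ of links that the anomaly may occupy. For $s\le N^{1/2-c}$, the worst-case sensitivity of the full data is retained up to a constant factor if and only if $M$ is at least of order $N\ln(es)/s$. Gaussian matrices, and matrices attaining the Welch bound on coherence, need $M$ of order $N$. For the third question, we show that a window much shorter than $M$ is enough.

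The main difficulty is the lower bound, which must hold for arbitrary measurement vectors that depend on earlier answers. We bound the information available for detection by the energy of the posterior mean of the anomaly. This energy splits over links, and each term is controlled by the exit time of a one-dimensional martingale.

Section II reviews earlier work and Section III states the problem. Section IV presents the detectors and the theorems. Section V compares the designs and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

Ding and Kolaczyk [3] analyze the $Q$-statistic after a Gaussian projection and show that compression inflates its variance. They assume a window of length at least $M$ and ask about shorter windows. Sharan et al. [4] approximate subspace anomaly scores from sketches, and Li et al. [5] combine hashing with the subspace method. These works study particular designs.

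Without compression, the sharp boundary for sparse detection is due to Ingster [6] and Donoho and Jin [7]. The non-asymptotic rate is due to Baraud [8] and Collier et al. [9]. Extensions to Gaussian and low-coherence designs appear in [10], [11]. Arias-Castro [12] optimizes over all designs, adaptive or not, and observes that low coherence can be counterproductive. In his model each measurement has fresh noise, so repeating it helps, and the threshold is $N/M$ for every sparsity. Traffic fluctuations enter before compression, and repetition gains nothing. His lower bound remains valid here, but it is generally not tight.

The closest lower bounds come from frequency moment sketching. Andoni et al. [13] prove, in our terms, a bound of order $(N/M)\ln M$ for one spike and a fixed matrix of polynomial size. Ganguly and Woodruff [14] treat several spikes to obtain bounds at small failure probability. Both set aside the heavily measured coordinates, an idea we also use. Neither treats adaptive measurements or finds the minimax rate as a function of $s$. For fixed matrices, the inequality of Zamir and Feder [15] is a relative of our information bound.

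Our detectors use known components. The hashing matrix is a CountSketch [16] with the weights of precision sampling [17], [18], truncated here. The use of subsampling follows [19]. The logarithm created by these weights also occurs in $\ell_2$ sampling, where it was recently shown to be necessary; see the account in [20]. That task requires an index as output, whereas detection requires one bit. Our adaptive search resembles dyadic heavy hitter search [21] and distilled sensing [22]. Background removal uses the two-sided low-rank sketch of [23], [24]. Our contribution is to identify the optimum over all schemes and to show that these components attain it.

## III. BACKGROUND AND PROBLEM IDENTIFICATION

### A. Traffic model

As in [1], a normal snapshot is a low-dimensional signal plus white noise. We take normal snapshots to be independent $\mathcal N(0,\Sigma)$ vectors with
$$\Sigma=\Psi\Lambda\Psi^T+\sigma^2I_N,\tag{1}$$
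where $\Psi\in\mathbb R^{N\times K}$ has orthonormal columns and $\Lambda\succeq0$. An anomaly adds an $s$-sparse vector $a$, that is, one with at most $s$ nonzero entries. Its *energy* is $\|a\|^2$.

Except in Section IV-C and Theorem 4, we take $\Lambda=0$ and $\sigma=1$, so that
$$x=a+n,\qquad n\sim\mathcal N(0,I_N).$$
Lower bounds for this case apply to any method designed for (1), with any training window, since normal snapshots can then be simulated.

### B. Compressed measurements

A *scheme* observes $y_t=\langle\phi_t,x\rangle$ for $t=1,\dots,M$ and decides whether to raise an alarm. It may use a random seed $\omega$, independent of $a$ and $n$. In a *fixed* scheme the vectors $\phi_t$ depend only on $\omega$. In an *adaptive* scheme $\phi_t$ may also depend on $y_1,\dots,y_{t-1}$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A scheme *detects energy* $\rho^2$ if its false alarm probability is at most $\alpha$, and its miss probability is at most $\beta$ for each $s$-sparse $a$ with $\|a\|^2\ge\rho^2$. Let $\mathcal E_{\rm fix}$ and $\mathcal E_{\rm ad}$ be the infima of the energies detected by fixed and by adaptive schemes.

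The *leverage* $w_i$ of link $i$ is the $i$th diagonal entry of the orthogonal projector onto the span of the $\phi_t$. We write $v_S$ for $v$ with the entries outside $S$ set to zero. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta$ and any parameters declared fixed.

We use the following result for uncompressed data [9, Theorem 12].

**Fact 1.** For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For $1\le s_0\le d$, some test based on $\mathcal N(\theta,I_d)$ distinguishes $\theta=0$ from all $s_0$-sparse $\theta$ with $\|\theta\|^2\ge C_\varepsilon s_0\ln(1+\sqrt d/s_0)$, with both error probabilities at most $\varepsilon$.

## IV. PROPOSED APPROACH AND ANALYSIS

### A. Design of the sensing matrix

The hashing matrix $H(m,k)$ has $m$ rows and a cap $k\ge1$. Each link $i$ independently draws a uniform row $h(i)$, a uniform sign $\zeta_i$ and a standard exponential variable $e_i$. Its column has the single nonzero entry
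$$H_{h(i),i}=\zeta_i\sqrt{u_i},\qquad u_i=\min(k,1/e_i).$$
Each link therefore updates one counter. Columns assigned to the same row are parallel, so the mutual coherence is as large as possible.

### B. Anomaly detection with compressed data

We use four tests.

1. *Energy test.* Project $x$ onto a uniformly random $M$-dimensional subspace and threshold the squared norm. This is the compressed $Q$-statistic.
2. *Sampling test.* Read a uniformly random set of links and apply a test for uncompressed data.
3. *Maximum test.* Normalize the nonzero rows of $H$ and threshold the largest counter in absolute value.
4. *Tree search.* Give each link $D$ further fair bits. A cell of depth $j$ consists of the links sharing a value of $h$ and the first $j$ bits, and its counter is $\sum_{i\in\rm cell}\zeta_i\sqrt{u_i}\,x_i$. Measure all cells of depth $0$. When a counter of depth $j<D$ exceeds a threshold $\tau$ in absolute value, measure its two children. Raise an alarm if a counter of depth $D$ exceeds $\tau$ in absolute value, or if the measurement budget runs out.

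Only the tree search is adaptive.

### C. Detection with a short window

When $\Sigma$ is unknown, we stack $H$ with a standard Gaussian matrix $G$ having a small number of rows. Let $X$ contain $L_1$ normal snapshots as columns, and put
$$T=I-X(GX)^+G.$$
The vector $HTx=Hx-(HX)(GX)^+(Gx)$ can be computed from compressed data. Take $L_2=\lceil2\log_2(M/\alpha)\rceil$ further normal snapshots $x'_l$, and raise an alarm if
$$(HTx)_j^2>\sum_{l=1}^{L_2}(HTx'_l)_j^2\quad\text{for some row }j.\tag{2}$$

### D. Analysis

**Theorem 1.** For all $1\le M,s\le N$,
$$\mathcal E_{\rm fix}\asymp\min\Big\{\frac N{\sqrt M},\ \frac NM\ln(eM)\ln(es)+s\ln\Big(1+\frac N{s\sqrt M}\Big)\Big\}.$$

**Theorem 2.** For all $1\le M,s\le N$,
$$\mathcal E_{\rm ad}\asymp\min\Big\{\frac N{\sqrt M},\ \frac NM\ln(es)+s\ln\Big(1+\frac N{s\sqrt M}\Big)\Big\}.$$

*Remarks:* At $M=N$ both expressions reduce to the uncompressed rate. For $s\le N^{1/2-c}$ that rate is $s\ln N$. Fixed schemes retain it exactly when $M\gtrsim N\ln(es)/s$, and adaptive schemes exactly when $M\gtrsim N\ln(es)/(s\ln N)$.

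With $K$ bounded and $M=O(K\log N)$, every scheme needs energy at least of order $N/\ln N$, while the uncompressed $Q$-statistic needs only order $\sqrt N$. The equivalence proposed in [1] therefore cannot hold for weak anomalies in large networks.

The next result gives the leading constants. Let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. Let $r^*$ be the boundary of [6], [7]:
$$r^*(\gamma)=\gamma-\tfrac12\ \ \text{for }\tfrac12<\gamma\le\tfrac34,\qquad r^*(\gamma)=(1-\sqrt{1-\gamma})^2\ \ \text{for }\tfrac34<\gamma<1.$$

**Theorem 3.** Let $N\to\infty$ with $N^c\le M,s\le N$ for a fixed $c>0$, and let $N/s=M^{\gamma+o(1)}$.

(i) If $\gamma>1$, then $\displaystyle\mathcal E_{\rm fix}\sim2\ln\Big(\frac{1-\alpha}\beta\Big)\frac NM\ln M\ln s$.

(ii) If $\frac12<\gamma<1$, then $\mathcal E_{\rm fix}\sim\mathcal E_{\rm ad}\sim2r^*(\gamma)\,s\ln M$.

(iii) If $\gamma<\frac12$, then $\mathcal E_{\rm fix}\sim\mathcal E_{\rm ad}\sim\sqrt2\,(z_\alpha+z_\beta)\,N/\sqrt M$.

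*Remarks:* Hashing attains (i), and sampling together with hashing attains (ii). The compressed $Q$-statistic attains (iii). Thus the approach of [1] is exactly optimal for widespread anomalies, even among adaptive schemes. For sparser anomalies, a design that treats all links alike pays the following price.

**Proposition 1.** There is $c>0$ such that, if a fixed scheme detects energy $\rho^2$ and has $\max_iw_i\le\nu M/N$ with probability at least $1-c$, where $\nu\ge1$, then
$$\rho^2\ge c\,\frac N{\nu M}\,s\ln\Big(1+\frac{\sqrt M}s\Big).$$

*Remarks:* Matrices attaining the Welch bound are unit-norm tight frames and have $\nu=1$. For Gaussian matrices with $M\ge\ln N$, the bound $\Pr(w_i\ge\nu M/N)\le e^{M(1-\nu+\ln\nu)/2}$ of [25] allows $\nu=10$ with probability at least $1-N^{-2}$.

Finally we return to model (1), with $\Psi$, $\Lambda$ and $\sigma$ unknown.

**Theorem 4.** Let $K'\ge1$ be an integer and $C(K'+\ln(es))\le M\le N$. The detector (2) can be run with $M$ fixed measurements and a window of length $L\le C(K'+\ln M)$ so that:

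(a) its false alarm probability is at most $\alpha$ for every covariance matrix $\Sigma$;

(b) under (1), if each row of $\Psi$ has squared norm at most $K'/N$, its miss probability is at most $\beta$ for every $s$-sparse $a$ with $\|\Psi^Ta\|^2\le\frac12\|a\|^2$ and
$$\|a\|^2\ge C\sigma^2\Big(s+\frac NM\ln(es)\Big)\ln(eM).$$

*Remarks:* For the DCT basis used in [1] one can take $K'=2K$. No condition is placed on the size or spacing of the principal eigenvalues. The energy in (b) matches the lower bound of Theorem 1 whenever $s\le N/M^{1/2+c}$ and $\ln(es)\le M^{1/2-c}$.

## V. COMPARISON OF THE DESIGNS

Table I evaluates the results at $M=N^{2/3}$. The entries are proved orders of growth; we report no experiments. The column for evenly spread matrices is the lower bound of Proposition 1 with bounded $\nu$.

**TABLE I. Smallest detectable energy for $M=N^{2/3}$.**

| $s$ | Uncompressed | Evenly spread (at least) | Best fixed | Best adaptive |
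|---|---|---|---|---|
| $1$ | $\ln N$ | $N^{1/3}\ln N$ | $N^{1/3}\ln N$ | $N^{1/3}$ |
| $N^{1/3}$ | $N^{1/3}\ln N$ | $N^{2/3}$ | $N^{1/3}\ln^2N$ | $N^{1/3}\ln N$ |
| $N^{2/5}$ | $N^{2/5}\ln N$ | $N^{2/3}$ | $N^{2/5}\ln N$ | $N^{2/5}\ln N$ |
| $N^{3/4}$ | $N^{1/2}$ | $N^{2/3}$ | $N^{2/3}$ | $N^{2/3}$ |

In the third row, compression by a factor $N^{1/3}$ costs only a constant with the best design. With a Gaussian matrix it costs a power of $N$.

## VI. CONCLUSION

We have determined the order of the detectable energy for every network size, number of measurements and sparsity, with and without adaptivity. The results show when compression is free, when the $Q$-statistic is optimal, and when hashing should replace low-coherence designs.

The leading constant for adaptive schemes in zone (i) remains open, as does the shortest sufficient window for widespread anomalies. Our lower bounds use anomalies of both signs, and our upper bounds assume that the anomaly does not depend on the random seed.

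## APPENDIX 1: A PROPERTY OF THE HASHING MATRIX

**Lemma 1.** Let $v\in\mathbb R^N$ and $v_S\ne0$. Let $i^*$ maximize $v_i^2/e_i$ over $S$. Let $\phi$ be row $h(i^*)$ of $H(m,k)$, and let $\phi'$ be $\phi$ with entry $i^*$ set to zero.

(a) The maximum equals $\|v_S\|^2/e^*$ with $e^*$ standard exponential. Except with probability $|S|/k$, it also equals $u_{i^*}v_{i^*}^2$.

(b) For every fixed $\Gamma\succeq0$,
$$\mathbb E\,\phi'^T\Gamma\phi'\le\frac{\ln(ek)}m\operatorname{tr}\Gamma,\qquad\mathbb E\,\phi^T\Gamma\phi\le k\max_{i\in S}\Gamma_{ii}+\frac{\ln(ek)}m\operatorname{tr}\Gamma.$$

(c) Fix $\varepsilon\in(0,1/3)$. If $|S|\le\varepsilon k$, $\|v\|\le10\|v_S\|$ and $m\ge C\ln(ek)$, then $|\langle\phi,v\rangle|\ge c\|v_S\|$ except with probability $3\varepsilon$.

*Proof:* The minimum of the variables $e_i/v_i^2$ is exponential with rate $\|v_S\|^2$, and $\Pr(\min_Se_i<1/k)\le|S|/k$. This gives (a).

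For (b), averaging over the signs removes the off-diagonal terms. Given all the $e_i$, each link other than $i^*$ joins row $h(i^*)$ with probability $1/m$. Also $\mathbb Eu_i=\int_0^k(1-e^{-1/t})\,dt\le\ln(ek)$.

For (c), use (a) with $\Pr(e^*>\ln(1/\varepsilon))=\varepsilon$. Bound $\langle\phi',v\rangle^2$ by (b) with $\Gamma=vv^T$ and Markov's inequality. ∎

## APPENDIX 2: UPPER BOUNDS IN THEOREMS 1 AND 2

Fix $\varepsilon=\min(\alpha,\beta)/20$.

*Energy test.* The projected anomaly has energy $\lambda\ge c(M/N)\|a\|^2$ with probability $1-\varepsilon$. Given the projection, the statistic has mean $M+\lambda$ and variance $2M+4\lambda$. By Chebyshev's inequality, energy $CN/\sqrt M$ is detected.

This proves both upper bounds unless $\ln(es)\le c\sqrt M$, with $c$ as small as we wish. We assume this from now on. In particular, $M$ is large.

Put $d=\lfloor M/2\rfloor$, $\pi=d/N$, $r=\min(s,\lceil8/(\varepsilon\pi)\rceil)$ and $k=r/\varepsilon$. We give $d$ measurements to the sampling test and $d$ to the maximum test or the tree search, and raise an alarm if either part does. Let $S$ index the $r$ largest entries of $a$ in absolute value.

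*Case 1: $\|a_S\|^2<\|a\|^2/2$.* Then $r<s$, so $\pi r\ge8/\varepsilon$. The vector $a'=a-a_S$ satisfies $\|a'\|_\infty^2\le2\|a'\|^2/r$. Sampling indicators are negatively correlated, so the sampled energy of $a'$ has mean $\pi\|a'\|^2$ and variance at most $2\pi\|a'\|^4/r$. It is therefore at least $\pi\|a\|^2/4$ except with probability $\varepsilon$.

By Markov's inequality, at most $\pi s/\varepsilon$ anomalous links are sampled, except with probability $\varepsilon$. Fact 1 gives detection once $\|a\|^2\ge Cs\ln(1+N/(s\sqrt M))$.

*Case 2: $\|a_S\|^2\ge\|a\|^2/2$, fixed scheme.* Use the maximum test with $m=d$ and threshold $\sqrt{2\ln(m/\varepsilon)}$. Its false alarm probability is at most $\varepsilon$. Put $W=(N/m)\ln(ek)$. By Lemma 1, except with probability $4\varepsilon$, one row has $|\langle\phi,a\rangle|\ge c\|a\|$ and $\|\phi\|^2\le(k+W)/\varepsilon$. Hence energy $C(k+W)\ln(eM)$ suffices. Since $k\lesssim\min(s,N/M)$, this is at most $C(N/M)\ln(es)\ln(eM)$.

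*Case 2, adaptive scheme.* Use the tree search with $m=\lfloor c_1M\rfloor$, $D=\lceil C_1\ln(eM)\rceil$ and $\tau^2=W+2kD$, where again $W=(N/m)\ln(ek)$. When $a=0$, a counter $Y$ of depth $j$ satisfies
$$\mathbb Ee^{\lambda Y}=\Big(1+\frac{\mathbb Ee^{\lambda^2u_1/2}-1}{m2^j}\Big)^N\le\exp\big(2^{-j-1}W\lambda^2e^{\lambda^2k/2}\big).$$
For $\lambda=j/\tau$ the exponent is at most $2^{-j-1}j^2e^{j/4}\le C$. Thus $\Pr(|Y|>\tau)\le Ce^{-j}$, and the expected number of exceedances at depth $j$ is at most $Cm(2/e)^j$. The search therefore asks for at most $Cm$ measurements on average. For small $c_1$ and large $C_1$, its false alarm probability is at most $\varepsilon$.

Under the anomaly, follow the cells containing $i^*$. Their counters are
$$\zeta_{i^*}\sqrt{u_{i^*}}\,(a_{i^*}+n_{i^*})+\langle\phi'_j,x\rangle,\qquad 0\le j\le D.$$
We have $\mathbb Eu_{i^*}n_{i^*}^2\le k$. Lemma 1(b), applied with $m2^j$ rows, gives
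$$\sum_j\mathbb E\langle\phi'_j,x\rangle^2\le2W+2\|a\|^2\ln(ek)/m.$$
By Lemma 1(a), except with probability $4\varepsilon$, all these counters exceed $c\|a\|-C\sqrt{k+W}$ in absolute value. If $\|a\|^2\ge C\tau^2$, the search reaches depth $D$ or exhausts its budget, and an alarm is raised.

Finally, $t\mapsto t\ln(1+N/(t\sqrt M))$ is increasing and $r\lesssim N/M$. Therefore
$$kD\lesssim r\ln(eM)\lesssim s\ln(1+N/(s\sqrt M)),$$
and $\tau^2$ is at most of the order claimed in Theorem 2. ∎

## APPENDIX 3: THE INFORMATION IN LINEAR MEASUREMENTS

By Gram–Schmidt orthogonalization, and padding if needed, we may assume that $\phi_1,\dots,\phi_M$ are orthonormal for every seed and every sequence of answers. Given $a$ and the past, the part of $n$ orthogonal to the earlier vectors is still standard Gaussian. Hence $y_t=\langle\phi_t,a\rangle+\xi_t$, where the $\xi_t$ are independent standard normals, independent of $(\omega,a)$. Also $w_i=\sum_t\phi_{t,i}^2\le1$ and $\sum_iw_i=M$.

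The *prior* $(p,\mu)$, with $p\le1/2$, makes the $a_i$ independent, equal to $\pm\mu$ with probability $p/2$ each and to $0$ otherwise. Put
$$R=Mp\mu^2.$$
Let $P$ and $Q$ be the laws of the transcript $(\omega,y)$ under $a=0$ and under the prior. Let $P_\delta$ be the law under which the $y_t$ are independent $\mathcal N(0,1+\delta)$, independent of $\omega$. Thus $P_0=P$.

We also use *masked* experiments, in which $y_t=\langle\phi^*_t,a\rangle+\xi_t$. Here $\phi^*_t$ is $\phi_t$ with some entries set to zero, by a rule depending only on $\omega,y_1,\dots,y_{t-1}$. Write $Q^*$ for the law of the transcript, and put
$$\hat a=\mathbb E[a\mid\omega,y],\qquad b_i=\mu^2\sum_t(\phi^*_{t,i})^2.$$
Expectations refer to the masked experiment. Both lemmas below include the case of no masking, and both hold conditionally on $\omega$.

**Lemma 2.** For $\delta\ge0$,
$$\mathrm{KL}(Q^*\|P_\delta)\le\frac{1+\delta}2\,\mathbb E\sum_t\Big(\langle\phi_t^*,\hat a\rangle-\frac{\delta y_t}{1+\delta}\Big)^2.$$
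In particular, if the set of masked links does not depend on $t$, then $\mathrm{KL}(Q^*\|P)\le\frac12\mathbb E\|\hat a\|^2$.

*Proof:* Let $f$ be the density of $y_t$ given the past, and let $g$ be the density of $\mathcal N(0,1+\delta)$. Differentiating the Gaussian mixture $f$ gives
$$(\ln(f/g))'(y_t)=\mathbb E\Big[\langle\phi^*_t,\hat a\rangle-\frac{\delta y_t}{1+\delta}\ \Big|\ \omega,y_1,\dots,y_t\Big].$$
The Gaussian logarithmic Sobolev inequality [26] states that $\mathrm{KL}(f\|g)\le\frac{1+\delta}2\int f\,((\ln(f/g))')^2$. Apply Jensen's inequality and sum over $t$ by the chain rule. The last claim follows from Bessel's inequality. ∎

**Lemma 3.** (a) If $b_i\le B$ almost surely and $1\le q\le2$, then
$$\mathbb E\hat a_i^2\le C\mu^2p^qe^{q(q-1)B/2}\,\mathbb Eb_i.$$

(b) If $b_i\le1$ almost surely and $A$ is an event determined by the transcript, then
$$\Pr(A,\ a_i\ne0)+\frac{\mathbb E[\hat a_i^2\mathbf 1_A]}{p\mu^2}\le Cp\,\mathbb E[\mathbf 1_A+b_i^2].$$

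*Proof:* Reveal all $a_j$ with $j\ne i$. Write $b=b_i$ and
$$Z=\mu\sum_t\phi^*_{t,i}\Big(y_t-\sum_{j\ne i}\phi^*_{t,j}a_j\Big),\qquad\ell=e^{-b/2}\cosh Z.$$
Let $\mathbb E_i$ and $\Pr_i$ denote conditioning on $a_i=0$. On nonnegative variables, $\mathbb E_i\le2\mathbb E$. The likelihood ratio of $a_i=\pm\mu$ to $a_i=0$ is $e^{\pm Z-b/2}$. So the revealed data have density $1-p+p\ell$ with respect to $\Pr_i$, and the posterior mean of $a_i$ is
$$\psi_i=\frac{\mu p\,e^{-b/2}\sinh Z}{1-p+p\ell}.\tag{3}$$
Since $\hat a_i=\mathbb E[\psi_i\mid\omega,y]$,
$$\mathbb E[\hat a_i^2\mathbf 1_A]\le\mu^2\,\mathbb E_i\Big[\frac{p^2e^{-b}\sinh^2Z}{1-p+p\ell}\mathbf 1_A\Big].\tag{4}$$

Under $\Pr_i$, realize the $\xi_t$ as the unit increments of a Brownian motion. Then $Z$ is the terminal value of a continuous martingale with total quadratic variation $b$. For $0<\eta\le1$, let $F$ be the event that this martingale reaches $\pm\eta$. Let $\bar Z$ and $\bar b\le b$ be its value and quadratic variation when stopped there or at time $M$.

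Optional stopping gives $\mathbb E_i\bar Z^2=\mathbb E_i\bar b$ and $\mathbb E_i[\bar Z^4-6\bar Z^2\bar b+3\bar b^2]=0$. By the Cauchy–Schwarz inequality, the second identity implies $\mathbb E_i\bar Z^4\le36\,\mathbb E_ib^2$. Hence
$$\mathbb E_i[Z^2\mathbf 1_{F^c}]\le\mathbb E_ib,\qquad\Pr\nolimits_i(F)\le\min\big(\eta^{-2}\mathbb E_ib,\ 36\eta^{-4}\mathbb E_ib^2\big).\tag{5}$$
Optional stopping for the exponential martingales gives
$$\mathbb E_i\big[e^{-\lambda^2b/2}\cosh(\lambda Z)\mathbf 1_F\big]\le\cosh(\lambda)\Pr\nolimits_i(F).\tag{6}$$

Take $\eta=1$. On $F^c$ the fraction in (4) is at most $4p^2Z^2$. On $F$ it is at most $(p\ell)^2/(\frac12+p\ell)\le2(p\ell)^q$, and
$$\ell^q\le e^{q(q-1)B/2}\,e^{-q^2b/2}\cosh(qZ).\tag{7}$$
Part (a) follows from (4)–(7).

For (b), note that $\Pr(A,a_i\ne0)=p\,\mathbb E_i[\ell\mathbf 1_A]$. By (4), the left side of (b) is at most $3p\,\mathbb E_i[\cosh^2Z\,\mathbf 1_A]$. On $F^c$ we have $\cosh^2Z\le3$. On $F$ use $\cosh^2Z\le\cosh2Z$, then (6) with $\lambda=2$ and the last bound in (5). ∎

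Without masking, $\sum_ib_i=\mu^2M$. So if $\max_ib_i\le B$, the two lemmas give
$$\mathrm{KL}(Q\|P)\le CM\mu^4p^qe^{q(q-1)B/2}.\tag{8}$$
One may always take $B=\mu^2$.

## APPENDIX 4: LOWER BOUNDS IN THEOREMS 1 AND 2, AND PROOF OF PROPOSITION 1

Suppose that a scheme detects energy $\rho^2$. Put $\Delta=1-\alpha-\beta$ and $\kappa=(\Delta/40)^2$.

*Step 1: reduction to a prior.* We claim that
$$\mathrm{TV}(Q,P)\ge c_0:=\frac{\kappa\Delta}4\qquad\text{whenever}\quad\kappa\le pN\le\kappa s,\quad\mu^2=\frac{\rho^2}{\kappa pN}.\tag{9}$$
Let $U$ be the number of anomalous links, $k=pN$ and $\bar k=\min(1,k)$. Then
$$\Pr(U\ge1)\ge\bar k/2,\qquad\Pr(U>s)\le\min(\kappa,k^2)\le\sqrt\kappa\,\bar k.$$
The event $1\le U<\kappa k$ is empty unless $k>1/\kappa$, and then it has probability at most $4/k\le4\kappa$ by Chebyshev's inequality. So $a$ is nonzero but outside the detected class with probability at most $5\sqrt\kappa\,\bar k$. The alarm probability under $Q$ exceeds that under $P$ by at least $\bar k(\Delta/2-10\sqrt\kappa)\ge c_0$. This proves (9).

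All the priors in (9) have the same value $R=M\rho^2/(\kappa N)$.

*Step 2: one scale.* Take $pN=\kappa s$. By Pinsker's inequality and (8) with $q=2$,
$$Mp^2\mu^4e^B\ge c.$$
Take $B=\mu^2$ and use $Be^{B/2}\le e^B-1$. This gives $\mu^2\ge\ln(1+cN/(s\sqrt M))$. Thus every adaptive scheme has
$$\rho^2\gtrsim s\ln(1+N/(s\sqrt M)).\tag{10}$$

For Proposition 1, discard the exceptional seeds, which lowers the bound in (9) by at most $c_0/2$. Take $B=\nu\mu^2M/N$. (If the rank is below $M$, omit the padding; (8) still holds.) The same calculation gives $B\ge\ln(1+c\sqrt M/s)$, which is the assertion.

*Step 3: many scales.* Let $J=1+\lfloor\log_2s\rfloor$. For $0\le j<J$, put $p_j=\kappa2^j/N$ and $\mu_j^2=R/(Mp_j)$. Then $\mu_j^2w_i=(Rw_i/M)/p_j$, and the numerators sum to $R$. Summing geometric series in $j$ for each link gives, for every $\theta>0$,
$$\sum_jp_j\,\#\{i:\mu_j^2w_i>\theta\}\le\frac{2R}\theta,\qquad\sum_jp_j\sum_i\min(1,\mu_j^2w_i)^2\le4R.\tag{11}$$
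Thus every scheme neglects some scale. Below, $\eta>0$ is a small constant.

*Step 4: fixed schemes.* Put $\theta=1+\frac14\ln M$, and suppose that $R\le\eta\min(\sqrt M,J\theta)$. Write $f(t)=p\,\#\{i:\mu^2w_i>t\}$. By (11), one of the scales has
$$\mathbb E[f(1)+\theta f(\theta)]\le4R/J\le4\eta\theta.$$
At this scale, mask the links with $\mu^2w_i>\theta$. The experiments $Q$ and $Q^*$ can be coupled to agree unless a masked link is anomalous. Hence $\mathrm{TV}(Q,Q^*)\le\mathbb Ef(\theta)\le4\eta$.

Given $\omega$, the $b_i$ are constants. Lemmas 2 and 3(a) give
$$\mathrm{KL}(Q^*\|P)\le C\mu^2p^2\,\mathbb E\sum_ib_ie^{b_i}\le\frac{CR}M\big(R+\theta e^\theta\,\mathbb Ef(1)\big)\le C\eta^2\Big(1+\frac{\theta^2e^\theta}{\sqrt M}\Big)\le C\eta^2.$$
For small $\eta$ this contradicts (9). Therefore
$$\rho^2\gtrsim\frac NM\min\big(\sqrt M,\ \ln(eM)\ln(es)\big).\tag{12}$$

*Step 5: adaptive schemes.* Suppose that $R\le\eta\min(\sqrt M,J)$. Define
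$$w_i(t)=\sum_{t'\le t}\phi_{t',i}^2,\qquad V_t=p\sum_i\min(1,\mu^2w_i(t))^2,\qquad A_t=\{i:\mu^2w_i(t)>1\}.$$
These are nondecreasing in $t$ and are known before $y_t$ is observed. The law $P$ does not depend on the scale. So by (11), some scale has $\mathbb E_PV_M\le4\eta$, and hence $P(V_M>\sqrt\eta)\le4\sqrt\eta$.

At this scale, let $t^*$ be the last $t\in\{0,\dots,M\}$ with $V_t\le\sqrt\eta$, and put $A=A_{t^*}$. At time $t$, mask the links in $A_t$ if $t\le t^*$, and all links otherwise. Then
$$b_i\le1,\qquad p\sum_i(\mathbf 1_{i\in A}+b_i^2)\le2\sqrt\eta.$$
Summing Lemma 3 over $i$ yields
$$\mathbb E\|\hat a\|^2\le\frac{CR^2}M,\qquad\Pr(a_A\ne0)\le C\sqrt\eta,\qquad\mathbb E\|\hat a_A\|^2\le\frac{C\sqrt\eta\,R}M.\tag{13}$$

The mask now changes with time, so we replace Bessel's inequality by the Rademacher–Menshov argument. Put $l=1+\lfloor\log_2M\rfloor$. For a dyadic interval $I\subseteq[1,t^*]$, let $v^I$ be the restriction of $\hat a$ to the links that enter $A$ at a time in $I$. Each interval $[1,t]$ is a disjoint union of at most $l$ dyadic intervals, and each time lies in at most $l$ of them. Therefore
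$$\sum_{t\le t^*}\langle\phi_t,\hat a_{A_t}\rangle^2\le l\sum_I\sum_t\langle\phi_t,v^I\rangle^2\le l\sum_I\|v^I\|^2\le l^2\|\hat a_A\|^2.$$
For $t\le t^*$ we have $\langle\phi^*_t,\hat a\rangle=\langle\phi_t,\hat a\rangle-\langle\phi_t,\hat a_{A_t}\rangle$. Lemma 2, (13) and $l^2\le C\sqrt M$ give
$$\mathrm{KL}(Q^*\|P)\le\mathbb E\|\hat a\|^2+l^2\,\mathbb E\|\hat a_A\|^2\le C\eta.$$

Run the true and masked experiments with the same $\omega$, $a$ and $\xi$. If the masked run has $t^*=M$ and $a_A=0$, the transcripts coincide, by induction on $t$. Thus
$$\mathrm{TV}(Q,P)\le P(V_M>\sqrt\eta)+\Pr(a_A\ne0)+2\,\mathrm{TV}(Q^*,P)\le C\sqrt\eta.$$
For small $\eta$ this contradicts (9). Therefore
$$\rho^2\gtrsim\frac NM\min\big(\sqrt M,\ \ln(es)\big).\tag{14}$$
Adding (10) to (12) and to (14) gives the lower bounds of Theorems 1 and 2. ∎

## APPENDIX 5: PROOF OF THEOREM 3

### Part (i)

Write $\rho^2=2\lambda(N/M)\ln M\ln s$ with $\lambda>0$ fixed. It suffices to show that the best worst-case miss probability tends to $(1-\alpha)e^{-\lambda}$.

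*Upper bound.* Use the maximum test with $m=M$, $k=s\ln s$ and threshold $\sqrt{2\ln M}$. Its false alarm probability tends to zero. Since $\gamma>1$, we have $k=o(N/M)$.

Apply Lemma 1 with $v=a$ and $S$ its support. The sum $U=\sum_iu_i$ has mean at most $N\ln(ek)$ and variance at most $Nk\ln(ek)$. Given the $e_i$, the variable $\|\phi'\|^2$ has mean at most $U/M$ and variance at most $kU/M$. Hence
$$\|\phi\|^2\le(1+o_P(1))(N/M)\ln s.$$
Also $\langle\phi',a\rangle=o_P(\|a\|)$. The squared mean of this normalized counter is therefore at least $(1-o_P(1))(\lambda/e^*)\,2\ln M$, uniformly in $a$. The miss probability is at most $e^{-\lambda}+o(1)$. Raising an additional independent alarm with probability $\alpha-o(1)$ supplies the factor $1-\alpha$.

*Lower bound.* Fix a small $\eta>0$. Draw $\ln(pN)$ uniformly from $[\ln\ln s,\ln(s/2)]$, and use the prior $(p,\mu)$ with $\mu^2=(1+\eta)\rho^2/(pN)$. The anomaly is $s$-sparse with energy at least $\rho^2$, with probability $1-o(1)$. Here $R=2\lambda(1+\eta)\ln M\ln s=M^{o(1)}$.

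Put $b_i=\mu^2w_i$, $\theta=2(1-3\eta)\ln M$ and $A=\{i:b_i>\theta\}$. Link $i$ lies in $A$ exactly when $p<Rw_i/(M\theta)$. Integrating over $p$ gives, for every seed,
$$\mathbb E_p\,[\,p|A|\,]\le(1+o(1))\frac R{\theta\ln s}.$$
Since $p\le s/N\le1/M$ for large $N$, Jensen's inequality gives
$$\Pr(a_A=0\mid\omega)=\mathbb E_p(1-p)^{|A|}\ge\exp\Big(-\lambda\frac{1+\eta}{1-3\eta}\Big)-o(1).\tag{15}$$

We show that, given $\omega$, $p$ and $a_A=0$, the law of $y$ is within $o(1)$ of $\mathcal N(0,I_M)$ in total variation, uniformly. Total variation contracts under convolution, so independent contributions to the signal can be bounded separately. The links with $b_i\le1$ contribute at most $CR/\sqrt M$, by Lemmas 2 and 3(a).

Let $I=\{i:1<b_i\le\theta\}$, so that $p|I|\le R$. Put $v_i=\mu(\phi_{1,i},\dots,\phi_{M,i})$, so that $\|v_i\|^2=b_i$. At a cost of $p^2|I|\le R/M$, replace the contribution of $I$ by a sum of a Poisson$(p|I|)$ number of independent uniform draws from $\{\pm v_i:i\in I\}$. Adding these draws one at a time bounds the distance by
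$$\tfrac12\,\mathbb E\Big|p\sum_{i\in I}(\ell_i-1)\Big|,\qquad\ell_i=e^{-b_i/2}\cosh\langle v_i,\xi\rangle,\quad\xi\sim\mathcal N(0,I_M).\tag{16}$$

Let $g_i=\ell_i\mathbf 1\{\ell_i\le M^{1-\eta}\}$. By (7) with $q=1+\eta$,
$$\mathbb E(\ell_i-g_i)\le M^{-\eta(1-\eta)}e^{\eta(1+\eta)\theta/2}\le M^{-\eta^2}.$$
Each $g_i$ is an even function of $\langle v_i,\xi\rangle$, so its Hermite expansion has only even degrees. Also $\mathbb Eg_i^2\le M^{1-\eta}$ and $\|v_i\|\ge1$. Hence $|\mathrm{Cov}(g_i,g_j)|\le M^{1-\eta}\langle v_i,v_j\rangle^2$. Since $\sum_{i,j}\langle v_i,v_j\rangle^2\le\mu^4M$, we get $\mathrm{Var}(p\sum_Ig_i)\le R^2M^{-\eta}$. Thus (16) is at most $RM^{-\eta/2}+RM^{-\eta^2}=o(1)$.

Since (15) holds for every seed, the miss probability is at least $1-\alpha$ times its right side, minus $o(1)$. Let $\eta\to0$.

### Part (ii)

*Lower bound.* Take $p=(1-\eta)s/N$ and $\mu^2=2r\ln M$, with $r<r^*(\gamma)$. By (8),
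$$\mathrm{KL}(Q\|P)\le M^{1-q\gamma+q(q-1)r+o(1)}.$$
Choose $q=2$ if $\gamma\le3/4$, and $q=1/(1-\sqrt{1-\gamma})$ otherwise. In both cases $(q\gamma-1)/(q(q-1))=r^*(\gamma)$, so the divergence tends to zero. With probability $1-o(1)$, the anomaly is $s$-sparse with energy at least $2r(1-2\eta)s\ln M$. Let $\eta\to0$ and $r\uparrow r^*(\gamma)$.

*Upper bound.* Let $\|a\|^2\ge2rs\ln M$ with $r>r^*(\gamma)$. Fix $r'$ with $r^*(\gamma)<r'<\min(r,1)$, and put $S=\{i:a_i^2\ge2r'\ln M\}$. Then $\|a_S\|^2\ge(1-r'/r)\|a\|^2$. Split the measurements equally between two tests.

If $|S|\le s/\ln M$, the maximum test with $k=s/\sqrt{\ln M}$ and threshold $\sqrt{2\ln M}$ succeeds with probability $1-o(1)$. Indeed, Lemma 1 gives $\langle\phi,a\rangle^2=(1+o_P(1))\|a_S\|^2/e^*$ and $\|\phi\|^2=o_P(s)$.

Otherwise, with probability $1-o(1)$, the sample contains at least $M^{1-\gamma-o(1)}$ links of $S$. Following [7], count the sampled links with $x_i^2>2t\ln M$, where $t=\min(4r',1)$. The null mean of this count is $M^{1-t+o(1)}$. The anomaly raises the mean by at least $M^{1-\gamma-(\sqrt t-\sqrt{r'})^2-o(1)}$. Given the sample, the variance is at most the mean. The condition $r'>r^*(\gamma)$ implies
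$$1-\gamma-(\sqrt t-\sqrt{r'})^2>(1-t)/2.$$
By Chebyshev's inequality, a suitable threshold makes both errors tend to zero.

### Part (iii)

*Upper bound.* If $\|a\|^2=t\sqrt2N/\sqrt M$, the energy test has noncentrality $(1+o_P(1))t\sqrt{2M}$. Its miss probability at level $\alpha$ tends to $\Pr(\mathcal N(0,1)\le z_\alpha-t)$, and decreases with $\|a\|$.

*Lower bound.* Take $p=s/(2N)$ and $\delta=p\mu^2=t\sqrt{2/M}$. Then $\mu\to0$. With probability $1-o(1)$, the anomaly is $s$-sparse with energy $(1+o(1))t\sqrt2N/\sqrt M$. The Neyman–Pearson test of $P$ against $P_\delta$ thresholds $\sum_ty_t^2$ and has the same limiting miss probability as above. So it suffices to prove that $\mathrm{KL}(Q\|P_\delta)\to0$ for every adaptive scheme.

Put $\delta'=\delta/(1+\delta)$, $z=\sum_ty_t\phi_t$ and $\Pi=\sum_t\phi_t\phi_t^T$. For large $N$, Lemma 2 and Bessel's inequality bound the divergence by $\mathbb E\|\hat a-\delta'z\|^2$. The variable $Z$ for link $i$ in the proof of Lemma 3 equals $\mu v_i$, where
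$$v_i=z_i-(\Pi a)_i+w_ia_i.$$
Hence $\|\mathbb E[v\mid\omega,y]-z\|\le2\|\hat a\|$. By Jensen's inequality,
$$\mathrm{KL}(Q\|P_\delta)\le2\sum_i\mathbb E(\psi_i-\delta'v_i)^2+8\delta^2\,\mathbb E\|\hat a\|^2.$$
The last term tends to zero, since $\mathbb E\|\hat a\|^2\le CM\delta^2$ by Lemma 3(a). By (3), the $i$th term of the sum is
$$\mu^2p^2\,\mathbb E_i\Big[(1-p+p\ell)\Big(\frac{e^{-b/2}\sinh Z}{1-p+p\ell}-\frac Z{1+\delta}\Big)^2\Big].$$

Use (5) and (6) with $\eta=\mu^{1/4}$, recalling that $b,\delta\le\mu^2$. On $F^c$, Taylor expansion bounds the integrand by $C\eta^4Z^2=C\mu Z^2$. On $F$ the integrand is at most $C\cosh3Z$, and $\Pr_i(F)\le36\mu\,\mathbb E_ib$. The expectation is therefore at most $C\mu\,\mathbb Eb_i$. The sum over $i$ is at most $C\mu M\delta^2$, which tends to zero. ∎

## APPENDIX 6: PROOF OF THEOREM 4

Let $\varepsilon=\beta/20$ and $L_0=2K'+1$. Draw $L_1$ uniformly from $\{L_0,\dots,2L_0-1\}$. Give $G$ exactly $d=C_1K'$ rows, with $C_1$ a large integer, and take $H=H(M-d,\,s/\varepsilon)$. We may assume that $M\ge2d$.

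*False alarms.* Given $G$, $H$ and $X$, the $L_2+1$ counters in (2) are independent centered Gaussians with equal variance. Each row fires with probability at most $\mathbb Ee^{-\chi^2_{L_2}/2}=2^{-L_2/2}\le\alpha/M$. This proves (a).

For (b), rescale so that $\sigma=1$, and note that $K\le K'$. All $O_P$ bounds below are uniform in the model and in the link $i$.

*The map $T$.* Let $\Pi_l$ project onto the span of the first $l$ snapshots. Write $\Pi=\Pi_{L_1}=OO^T$, where $O$ has orthonormal columns. Then
$$T=(I-\Pi)-O(GO)^+G(I-\Pi).$$
Given $X$, the matrices $GO$ and $G(I-\Pi)$ are independent. By the formula for the mean of an inverse Wishart matrix, for each fixed $v$ the vector $Tv-(I-\Pi)v$ has mean zero and covariance
$$\frac{\|(I-\Pi)v\|^2}{d-L_1-1}\,\Pi.\tag{17}$$
Moreover,
$$\Pi_l\preceq\Psi\Psi^T+\Pi'_l,\qquad\mathbb E\Pi'_l\preceq\frac l{N-K}I,\tag{18}$$
where $\Pi'_l$ projects onto the span of the components of the snapshots orthogonal to $\Psi$. In particular, $\mathbb E(\Pi_l)_{ii}\le CK'/N$ for $l\le2L_0$.

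*Residual noise.* Put $\Gamma^0=(I-\Pi)\Sigma(I-\Pi)$ and $\Gamma=T\Sigma T^T$. Write the snapshots as $x_l=\Psi\Lambda^{1/2}g_l+n_l$ with $g_l\sim\mathcal N(0,I_K)$. Let $x_\perp=(I-\Pi)x_{L_1+1}$, where $x_{L_1+1}$ is one further normal snapshot.

The minimum-norm solution of $\sum_{l\le L_1}c_lg_l=g_{L_1+1}$ is independent of the $n_l$ and has $\mathbb E\|c\|^2=K/(L_1-K-1)\le1$. Therefore
$$\mathbb E\operatorname{tr}\Gamma^0=\mathbb E\|x_\perp\|^2\le\mathbb E\Big\|n_{L_1+1}-\sum_lc_ln_l\Big\|^2\le2N.$$
For the diagonal entries, use $(x_\perp)_i^2=\|x_\perp\|^2(\Pi_{L_1+1}-\Pi_{L_1})_{ii}$. Averaging over $L_1$ produces a telescoping sum, so
$$\mathbb E(\Pi_{L_1+1}-\Pi_{L_1})_{ii}\le\mathbb E(\Pi_{2L_0})_{ii}/L_0\le C/N.$$
Thus $(x_\perp)_i^2=O_P(1)$. Given $X$, the variable $(x_\perp)_i$ is $\mathcal N(0,\Gamma^0_{ii})$, so $\Gamma^0_{ii}=O_P(1)$. By (17), $\mathbb E[\Gamma\mid X]=\Gamma^0+\Pi\operatorname{tr}\Gamma^0/(d-L_1-1)$. Hence
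$$\operatorname{tr}\Gamma=O_P(N),\qquad\Gamma_{ii}=O_P(1).\tag{19}$$

*Residual signal.* Put $v=Ta$. By (17), (18) and $\|\Psi^Ta\|\le\|a\|/\sqrt2$, we have $\|v-a\|\le\frac34\|a\|$ except with probability $\varepsilon$, if $C_1$ is large. Let $S=\{i:a_i\ne0,\ \Gamma_{ii}\le C_2\}$. Then
$$\mathbb E\|a-a_S\|^2\le\|a\|^2\max_i\Pr(\Gamma_{ii}>C_2).$$
By (19), for large $C_2$ we have $\|a_S\|\ge0.95\|a\|$ and $\operatorname{tr}\Gamma\le C_2N$, except with probability $2\varepsilon$. On these events, $\|v_S\|\ge\|a\|/5$ and $\|v\|\le10\|v_S\|$.

The matrix $H$ is independent of $(v,S,\Gamma)$. By Lemma 1, except with further probability $4\varepsilon$, one of its rows satisfies
$$|\langle\phi,v\rangle|\ge c\|a\|,\qquad V:=\phi^T\Gamma\phi\le C\Big(s+\frac NM\ln(es)\Big).$$
In this row, the test counter is $\langle\phi,v\rangle+\mathcal N(0,V)$, and the right side of (2) is $V\chi^2_{L_2}$. The row fires, except with further probability $\varepsilon$, once $\|a\|^2\ge CVL_2$. Since $L_2\lesssim\ln(eM)$, this proves (b). ∎
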